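\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\TO}{\tilde{O}}
\newcommand{\sd}{\preceq_{\mathsf{SD}}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Near-Independence in\\ Semi-Bandit Learning of Stochastic Problems}
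\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study semi-bandit learning for stochastic optimization problems whose $n$ random variables are only \emph{nearly} independent: their joint distribution is within total variation distance $\eps$ of a product. Under exact independence, semi-bandit feedback and full feedback have the same minimax regret up to logarithmic factors. We show that a small amount of dependence separates them. Over finite domains, dependence costs $O(\eps)$ per period under full feedback, but $\tilde\Theta(\sqrt n\,\eps)$ per period under semi-bandit feedback. For strongly monotone problems we prove that the minimax regret over $T$ periods is $\tilde\Theta(\min\{T,\sqrt{nT}+\sqrt n\,\eps T\})$, for all horizons from $n$ to $\exp(n^{\Omega(1)})$. For arbitrary problems with support size $k$ we obtain regret $\TO(\sqrt{nkT}+\sqrt n\,\eps T)$. The lower bound holds even if all marginal distributions are known. It uses a single joint distribution that exploits the adaptivity of policies to show different data to different policies. The upper bound is information-theoretic, and rests on a stability lemma that attributes the error of a policy to one set of items.
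\end{abstract}

\section{Introduction}
In stochastic problems such as series testing, Pandora's box and stochastic knapsack, a policy probes random variables (r.v.s) one at a time and chooses each probe based on what it has seen. When the distributions are unknown, a policy can be learned by solving the problem over $T$ periods. The natural feedback is \emph{semi-bandit}: only the probed r.v.s are observed \cite{AGNZ}.

For $n$ independent r.v.s, this task is now well understood. Zhuo and Nagarajan \cite{ZN} and Hu and Ghuge \cite{HG} obtained $\TO(\sqrt{nT})$ regret for strongly monotone problems. For support size $k$, regret $\TO(\sqrt{nkT})$ is achievable for weakly monotone problems \cite{ZN}, and even without monotonicity \cite{HKS}. The rates for strongly monotone and for general problems are optimal even under \emph{full} feedback, where every r.v.\ is observed in every period \cite{HG,HKS}. So, in the worst case, seeing only the probed r.v.s costs essentially nothing.

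These algorithms use independence to carry what one policy observes over to all other policies. But independence is rarely exact. The components of a system, for instance, may occasionally be hit by a common shock. We therefore ask:
\begin{quote}
\emph{If the input is $\eps$-close to a product distribution, is semi-bandit feedback still as good as full feedback?}
\end{quote}
There is reason to expect so. Such a perturbation changes the normalized cost of every policy by at most $\eps$, and a full-feedback learner loses only $O(\eps)$ per period. Our main contribution is to show that the answer is no, and to determine the loss: semi-bandit feedback amplifies $\eps$ by a factor of $\tilde\Theta(\sqrt n)$.

\subsection{Problem Definition}
\paragraph{Stochastic Optimization.}
We use the model of \cite{AGNZ,ZN}, except that the r.v.s may be dependent. Each item $i\in[n]$ has a value $X_i\in[0,1]$. A \emph{policy} $\sigma$ probes items adaptively, each at most once, and then stops. Its \emph{transcript} lists the probed items and their values, along with any internal randomness. The cost is a known function of the transcript, and we normalize it to lie in $[0,1]$. A problem specifies a set $\cC$ of feasible policies. For a joint distribution $\bJ$ of $(X_1,\dots,X_n)$, let $f(\sigma|\bJ)$ be the expected cost and $\OPT(\bJ)=\min_{\sigma\in\cC}f(\sigma|\bJ)$. As usual, we assume that optimal policies exist and that all selections are measurable.

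\begin{definition}[Near-Independence]
A joint distribution $\bJ$ is \emph{$\eps$-independent} if $\TV(\bJ,\bD)\le\eps$ for some product distribution $\bD=\cD_1\times\dots\times\cD_n$. Here $\TV$ denotes total variation distance.
\end{definition}

\paragraph{Online Semi-Bandit Learning.}
The algorithm knows the problem, $T$ and $\eps$, but not the $\eps$-independent input $\bJ$. In period $t$ it chooses $\sigma^t\in\cC$, runs it on a fresh sample from $\bJ$, and sees the transcript. Its regret is
\[
R(T)=\sum_{t=1}^T\E\big[f(\sigma^t|\bJ)\big]-T\cdot\OPT(\bJ).
\]
The notations $\TO$ and $\tilde\Theta$ hide powers of $\log T$.

\subsection{Results and Techniques}
For product distributions, write $\bE\sd\bE'$ if each marginal of $\bE'$ stochastically dominates the corresponding marginal of $\bE$.

\begin{definition}[Strong Monotonicity \cite{GHTZ,ZN}]
A problem is \emph{strongly monotone} if, for all product distributions $\bE\sd\bE'$, the optimal policy $\sigma$ for $\bE$ satisfies $f(\sigma|\bE')\le f(\sigma|\bE)$.
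\end{definition}
Maximization problems and the opposite direction of monotonicity are symmetric.

Two simple baselines are verified in Appendix~\ref{app:baselines}. With full feedback and known domains of size $k$, regret $\TO(\sqrt{nkT})+O(\eps T)$ is achievable. On the other hand, the algorithm of \cite{ZN}, which estimates each marginal separately, can lose $\Omega(n\eps)$ per period. Our first result shows that every semi-bandit algorithm suffers polynomial amplification.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large, $n\le T\le2^{n^{1/15}}$, $\eps\in(0,1]$ and $d=\lceil4\log T/\log n\rceil$. There is a strongly monotone problem with $n$ items on which every semi-bandit algorithm has regret
\[
\Omega\left(T\cdot\min\left\{1,\ \frac{\sqrt n\,\eps}{d^2}\right\}\right)
\]
for some $\eps$-independent input $\bJ$. Each item takes $O(d^2)$ values, and the bound holds even if the algorithm is given the exact marginals of $\bJ$.
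\end{theorem}

When $T$ is polynomial in $n$, the parameter $d$ is a constant. In that case a perturbation of size $1/\sqrt n$ already forces $\Omega(T)$ regret. Some restriction on $T$ is needed, because a finite set of policies can eventually be learned by treating each policy as a bandit arm.

The difficulty is that all policies read the \emph{same} distribution. Suppose that each policy tests about $\sqrt n$ components, that any two policies share few components, and that the components of one hidden policy never fail. To conceal this policy, we could plant many failures on its components in an $\eps$ fraction of the periods. This repairs the marginals, but the planted failures are correlated, and any policy that shares two components with the hidden one will notice. We get around this using adaptivity. Each policy first reads some ``clock'' items, whose sum determines which copy of its components it must test. In the contaminated periods, the clocks seen by any one policy are still independent and uniform. Yet their sum sends the policy to a copy prepared for the way it overlaps the hidden policy. As a result, every other policy sees \emph{exactly} what it would see under one fixed product distribution.

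Our second result is a matching upper bound.

\begin{theorem}\label{thm:upper}
For $\eps$-independent inputs, there is a semi-bandit algorithm with regret
\begin{enumerate}
\item[(i)] $\TO(\sqrt{nkT}+\sqrt n\,\eps T)$ for any stochastic problem, if each item has support size at most $k$;
\item[(ii)] $\TO(\sqrt{nT}+\sqrt n\,\eps T)$ for any strongly monotone problem, with general distributions.
\end{enumerate}
\end{theorem}

The algorithm in (i) needs $k$ but not the supports. It searches over all product distributions that are consistent with the data, so we make no claim about running time. We have not optimized the logarithmic factors. Combining our theorems with the $\Omega(\sqrt{nT})$ bound for multi-armed bandits \cite{LS} and the $\Omega(\min\{T,\sqrt{nkT}\})$ bound of \cite{HKS} gives the minimax rates.

\begin{corollary}
Let $n$ and $T$ be as in Theorem~\ref{thm:lower}. The minimax regret of strongly monotone problems with $\eps$-independent inputs is $\tilde\Theta(\min\{T,\sqrt{nT}+\sqrt n\,\eps T\})$. For arbitrary problems with support size $k\ge C\log^2T$, where $C$ is an absolute constant, it is $\tilde\Theta(\min\{T,\sqrt{nkT}+\sqrt n\,\eps T\})$.
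\end{corollary}

In particular, the $\TO(\sqrt{nT})$ rate of \cite{ZN,HG} remains achievable exactly when $\eps=\TO(1/\sqrt T)$.

Our algorithm repeatedly picks an optimistic model and plays its optimal policy. If the policy does worse than predicted, our stability lemma (Lemma~\ref{lem:stability}) finds a \emph{witness}: a set of $m$ items that are misestimated at a common scale and that account for the error. Suppose the error is well above $\sqrt n\,\eps$. Then any $1/(2\sqrt n)$ fraction of the witness still carries a signal larger than $\eps$, so dependence cannot mask it. After a long enough run of the policy, no later witness at this scale can share such a fraction. Only $O(n/m)$ sets of size $m$ can have overlaps this small. The lower bound uses the other side of the same threshold: many sets exist once slightly larger overlaps are allowed. Finally, the required length of a run is proportional to $m$, which the algorithm does not know. We handle this by prolonging each run by a factor of at least $g$ with probability $1/g$.

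\subsection{Related Work}
The closest papers are \cite{ZN,HG,HKS}, which build on \cite{AGNZ} and on the sample complexity results of \cite{GHTZ}. All of them assume exact independence. The stability lemma of \cite{ZN,HG} bounds the error of a policy through the expected sum of squared Hellinger errors of its probes. This sum does not distinguish evidence spread over typical executions from evidence confined to an event of probability $\eps$, which dependence can erase. Our stability lemma makes that distinction. For general distributions we borrow from \cite{GHTZ,ZN,HG} the idea of comparing with a shifted copy of the true distribution.

A factor of $\sqrt{\text{dimension}}$ is also known for misspecified linear bandits \cite{DKWY,LSW}, and our lower bound shares their strategy of hiding one good action among many that barely overlap. Neither direction of that result applies here. Their lower bound chooses the error of each action separately, whereas we must realize all errors with one perturbation of total mass $\eps$. Their upper bound needs linear costs, whereas ours are multilinear in the marginals.

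Robust learning of product distributions from complete samples is studied in \cite{DKKLMS}. Stopping and pricing with inaccurate priors are studied in \cite{DK,BCD}, and corrupted multi-armed bandits in \cite{LMP}. The outer loop of our algorithm (be optimistic, check the value, eliminate) follows \cite{JKALS}. Exploration runs of random length appear in work on non-stationary bandits \cite{AGO}. The set system in our lower bound is the polynomial design of \cite{NW}.

\section{Preliminaries}
Throughout, $\bD$ is a product distribution with $\TV(\bJ,\bD)\le\eps$. A transcript is a randomized function of the item values. So, for any policy and any function $\phi$ of its transcript with values in an interval of length $U$,
\begin{equation}\label{eq:tv}
|\E_{\bJ}\,\phi-\E_{\bD}\,\phi|\le U\eps .
\end{equation}
In particular, $|f(\sigma|\bJ)-f(\sigma|\bD)|\le\eps$ for all $\sigma$. If the marginals of $\bJ$ have support size at most $k$, we may assume the same of $\bD$. Indeed, in each coordinate, map all values outside the support to a point of the support. This fixes $\bJ$, keeps $\bD$ a product, and does not increase their distance.

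We use the following form of the uniform empirical Bernstein inequality. It is \cite[Theorem 6]{MP} applied to the functions $(1\pm\phi)/2$.

\begin{theorem}[\cite{MP}]\label{thm:MP}
There is an absolute constant $C$ with the following property. Let $\mathcal F$ be a class of $[-1,1]$-valued functions with at most $\Pi$ distinct restrictions to any $2N$ points. Let $\hE$ denote the average over $N$ i.i.d.\ samples, and let $\kappa\ge C\ln(2\Pi/\delta)/N$. With probability at least $1-\delta$, every $\phi\in\mathcal F$ satisfies
\begin{equation}\label{eq:conc}
|\hE\phi-\E\phi|\le\sqrt{\kappa\,\hE\phi^2}+\kappa .
\end{equation}
\end{theorem}

We also need a case of the Johnson--Corr\'adi bound for set systems (see \cite{Jukna}).

\begin{lemma}\label{lem:johnson}
Let $I_1,\dots,I_M\subseteq[n]$ have size $m\ge1$, with $|I_s\cap I_t|<m/(2\sqrt n)$ for all $s\ne t$. Then $M\le2n/m$.
\end{lemma}
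\begin{proof}
If $m\le2\sqrt n$, the sets are disjoint. Otherwise, Cauchy--Schwarz gives $(Mm)^2/n\le\sum_{s,t}|I_s\cap I_t|\le Mm+M^2m/(2\sqrt n)$. Hence $Mm/n\le1+M/(2\sqrt n)\le1+Mm/(4n)$, and the claim follows.
\end{proof}

\section{Lower Bound for Strongly Monotone Problems}
This section proves Theorem~\ref{thm:lower}. We may assume $\eps\le1/4$. By Bertrand's postulate, choose primes $L$ and $q$ with
\[
(d+1)^2\le L\le2(d+1)^2,\qquad \tfrac12\sqrt{n/(L+1)}\le q\le\sqrt{n/(L+1)} .
\]
For large $n$ we have $d\le n^{1/15}$, so $L^3=O(n^{12/30})$ and $q=\Omega(n^{13/30})$. Therefore
\begin{equation}\label{eq:params}
L\ge5,\qquad q\ge16L^3,\qquad q^{d+1}\ge2T,\qquad q=\Theta(\sqrt n/d).
\end{equation}

\subsection{The Instance}
\paragraph{Items.}
Each \emph{cell} $(u,v)\in\F_q^2$ has one \emph{clock} $Y_{u,v}\in\{0,\dots,L-1\}$ and $L$ binary \emph{components} $X_{u,v,z}$, indexed by $z\in\Z_L$. A component \emph{fails} if its value is $0$. This uses $q^2(L+1)\le n$ items, and the remaining items are dummies that always equal $0$. Formally, each item's value in $[0,1]$ is read through a fixed nondecreasing map onto its finite range.

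Define
\[
\psi(y)=\frac yL+9\cdot\one[y>L/2]-\frac{5(L-1)}L,\qquad y\in\{0,\dots,L-1\}.
\]
This function has mean zero under the uniform distribution, increases by at least $1/L$ at each step, and satisfies $3\le|\psi|\le6$. Its only purpose is to make the problem monotone.

\paragraph{Policies.} There are two kinds of feasible policies.
\begin{itemize}
\item For each polynomial $r$ of degree at most $d$ over $\F_q$ there is a \emph{route} $\sigma_r$. It probes the $q$ clocks $Y_{u,r(u)}$, computes $Z=\sum_uY_{u,r(u)}\bmod L$, and probes the $q$ components $X_{u,r(u),Z}$. Its cost is
\[
\one[\text{some probed component fails}]-\frac4q\sum_u\psi(Y_{u,r(u)}).
\]
\item For each item there is a \emph{spot check}, which probes only that item. It costs $1-8\psi(Y)$ if the item is a clock $Y$, and $1$ otherwise.
\end{itemize}
These costs lie in $[-50,50]$. Rescaling them to $[0,1]$ divides the regret by $100$, so we work with the unscaled costs.

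\begin{lemma}\label{lem:monotone}
This problem is strongly monotone.
\end{lemma}
The idea is that a route can be optimal only if many of its clocks are far from deterministic. Then $Z$ barely reacts to changes in the clock distributions, and the $\psi$ term outweighs that reaction. The proof is in Appendix~\ref{app:monotone}.

\subsection{Hiding the Optimal Route}
Let $\beta=1/(d+1)$ and $p=\min\{\eps\beta/3,\,1/q\}$. Let $\bD_0$ be the product distribution in which clocks are uniform and each component fails with probability $p$. For a polynomial $s$ of degree at most $d$, call $(u,s(u))$, $u\in\F_q$, the cells of $s$. Let $\bD^s$ be the same as $\bD_0$, except that components in the cells of $s$ never fail. The input will be
\[
\bJ^s=(1-\eps)\,\bD^s+\eps\,\bN^s ,
\]
which is $\eps$-independent for any distribution $\bN^s$.

To define $\bN^s$, set
\[
\lambda_{a,c}=\frac{p^c(1-p)^{a-c}}{\eps\,\beta^c(1-\beta)^{a-c}}\qquad\text{for }1\le c\le a\le d .
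\]
Since $(1-\beta)^{-d}\le e$ and $p/\beta\le\eps/3$, we have
\begin{equation}\label{eq:lambda}
\lambda_{a,c}\le\frac e\eps\,(p/\beta)^c\le1 .
\end{equation}
Call the residues $a+(d+1)c$, for $0\le c\le a\le d$, the \emph{used offsets}. They are distinct modulo $L$, and there are $(d+1)(d+2)/2\le3L/4$ of them. A sample from $\bN^s$ is generated as follows, with all random choices independent.
\begin{enumerate}
\item For each $u\in\F_q$, draw $R_u$ uniformly from $\Z_L$ and a \emph{mark} $M_u\sim\mathrm{Ber}(\beta)$. Let $R=\sum_uR_u\bmod L$. Draw coins $\chi_{a,c}\sim\mathrm{Ber}(\lambda_{a,c})$ for $1\le c\le a\le d$, and put $\chi_{a,0}=0$.
\item Set $Y_{u,v}=R_u$ for $v\ne s(u)$, and $Y_{u,s(u)}=R_u+1+(d+1)M_u\bmod L$.
\item Each component outside the cells of $s$ fails with probability $p$.
\item If $z-R$ is the used offset $a+(d+1)c$, then $X_{u,s(u),z}$ fails exactly when $M_u=\chi_{a,c}=1$. If $z-R$ is not a used offset, it fails with probability $p'$, which we choose below.
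\end{enumerate}

\begin{lemma}\label{lem:hide}
There is $p'\in[0,1]$ such that, for every $s$, each feasible policy other than $\sigma_s$ has the same transcript distribution under $\bJ^s$ as under $\bD_0$. In particular, $\bJ^s$ and $\bD_0$ have the same marginals.
\end{lemma}
\begin{proof}
\emph{Routes.} Fix $r\ne s$. Let $A=\{u:r(u)=s(u)\}$ and $a=|A|\le d$. Run $\sigma_r$ on a sample from $\bN^s$. Given the marks and coins, the observed clocks are a fixed translate of $(R_u)_u$. So they are i.i.d.\ uniform and independent of the marks and coins. Their sum is
\[
Z=R+a+(d+1)c,\qquad\text{where }c=\sum_{u\in A}M_u .
\]
Thus $Z-R$ is a used offset, and the failure pattern observed on $A$ is $(\chi_{a,c}M_u)_{u\in A}$. This pattern is a function of the marks and coins alone, so it is independent of the observed clocks. The components probed outside $A$ fail with probability $p$, independently of each other and of everything above.

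Under $\bD^s$ the same description holds, except that the pattern on $A$ is zero. So it remains to show that the pattern on $A$ has distribution $\mathrm{Ber}(p)^A$ under the mixture $\bJ^s$. A given pattern with $c\ge1$ failures has probability
\[
\eps\cdot\beta^c(1-\beta)^{a-c}\cdot\lambda_{a,c}=p^c(1-p)^{a-c},
\]
as required. The zero pattern takes the remaining probability, so it is also correct.

\emph{Spot checks.} Clocks, dummies and components outside the cells of $s$ have the right marginals. For a component $X_{u,s(u),z}$, the offset $z-R$ is uniform and independent of the marks and coins. Let $U\ge L/4$ be the number of unused offsets. The failure probability under $\bJ^s$ is
\[
\frac1L\sum_{1\le c\le a\le d}\eps\beta\lambda_{a,c}\ +\ \frac{\eps U}L\,p' .
\]
By \eqref{eq:lambda} and $p/\beta\le1/12$, the first term is at most $\frac{12}{11}edp/L\le3dp/L\le p$. For $p'=1$ the second term is at least $\eps/4\ge p$. So some $p'\in[0,1]$ makes the total equal to $p$.
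\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:lower}}
Under $\bJ^s$ every clock is uniform, so all $\psi$ terms have mean zero. The route $\sigma_s$ can see a failure only on a sample from $\bN^s$, so it costs at most $\eps$. By Lemma~\ref{lem:hide}, every other route costs $1-(1-p)^q\ge qp/2$, where we use $qp\le1$. Every spot check costs $1$. Since $q\ge12(d+1)$ and $\eps\le1/4$, we have $\eps\le qp/4$. Hence each period in which $\sigma_s$ is not played adds at least $qp/4$ to the regret.

Fix an algorithm. The marginals of $\bJ^s$ do not depend on $s$, so revealing them does not help. By Lemma~\ref{lem:hide}, the runs on $\bJ^s$ and on $\bD_0$ can be coupled to agree until $\sigma_s$ is first chosen. So the probability of ever choosing $\sigma_s$ is the same in both runs. Under $\bD_0$, these probabilities sum to at most $T$ over the $q^{d+1}\ge2T$ polynomials $s$. Thus for some $s$, with probability at least $1/2$ the algorithm never plays $\sigma_s$ on input $\bJ^s$. Its regret is at least
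\[
\frac{Tqp}8=\frac T8\min\left\{1,\frac{q\eps}{3(d+1)}\right\},
\]
and the theorem follows from \eqref{eq:params}. \qed

\section{A Matching Upper Bound}
We prove both parts of Theorem~\ref{thm:upper} together. They differ only in the class of \emph{models} $\bE=\cE_1\times\dots\times\cE_n$ and in a family $\cB$ of subsets of $[0,1]$.
\begin{enumerate}
\item[(i)] Models are the product distributions with support sizes at most $k$. The family $\cB$ consists of all sets of at most $k$ points and their complements.
\item[(ii)] Models are all product distributions, and $\cB$ consists of the intervals $[0,x]$. In this case we set $k=1$ in all bounds.
\end{enumerate}
In both cases $\bD$ is a model, and $\cB$ has at most $2(M+1)^k$ traces on any $M$ points. We assume that $T\ge nk$ and that $T$ exceeds an absolute constant, since the theorem is trivial otherwise. Let $\Lambda=\ln T$. All constants $C_j$ are absolute.

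\subsection{Stability Lemma via Witness Sets}
\begin{definition}
Let $0<\Delta\le\mu\le1$. Item $i$ is \emph{$(\mu,\Delta)$-wrong} in a model $\bE$ if some $B\in\cB$ satisfies
\[
\cD_i(B)-\cE_i(B)\ge\Delta\qquad\text{and}\qquad\min\{\cD_i(B),1-\cD_i(B)\}\le\mu .
\]
\end{definition}

A \emph{scale} is a triple $(\mu,\Delta,\ell)$ of powers of two with $T^{-2}/2\le\Delta\le\mu\le1$ and $1\le\ell\le\min\{n,\mu/\Delta^2\}$. Its \emph{weight} is $\omega=\Delta/\max\{1,\sqrt{\ell\mu}\}$. One should think of $\omega$ as the error per probe caused by $\ell$ wrong items. The constraints on a scale give
\begin{equation}\label{eq:omega}
\ell\omega^2\le\Delta^2/\mu\le\omega .
\end{equation}
For a policy $\sigma$ and $I\subseteq[n]$, let $K_I$ be the number of items of $I$ that $\sigma$ probes. Define
\[
v_\ell(\sigma,I)=\E_{\bD}\min\{\ell,K_I\}.
\]

\begin{lemma}[Stability]\label{lem:stability}
There is a constant $C_1$ with the following property. Let $\sigma$ be the optimal policy for a model $\bE$, and suppose that $\rho:=f(\sigma|\bD)-f(\sigma|\bE)\ge C_1\Lambda/T$. Then there are a scale $(\mu,\Delta,\ell)$ with weight $\omega$, a number $\theta>0$, and a set $I$ of items that are $(\mu,\Delta)$-wrong in $\bE$, such that $m=|I|$ is a power of two and
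\begin{enumerate}
\item[(a)] $v_\ell(\sigma,I')\ge\theta|I'|$ for every $I'\subseteq I$;
\item[(b)] $\rho\le C_1\Lambda^5\,m\theta\omega$.
\end{enumerate}
\end{lemma}

We call $I$ a \emph{witness} and $(\mu,\Delta,m)$ its \emph{type}. The proof splits the error of each item into a few pieces. A function $g$ is a \emph{$(\mu,\Delta)$-piece} for item $i$ if $i$ is $(\mu,\Delta)$-wrong and, under $\cD_i$,
\begin{equation}\label{eq:piece}
\E|g|=O(\Delta),\qquad\E g^2=O(\Delta^2/\mu),\qquad|\E g|=O(\Delta^2/\mu),
\end{equation}
with absolute implied constants. The next lemma is proved in Appendix~\ref{app:pieces}. It is the only place where the two cases are treated separately.

\begin{lemma}\label{lem:pieces}
Let $\sigma$ be the optimal policy for a model $\bE$. There are a product distribution $\hat\bD$ with $f(\sigma|\hat\bD)\le f(\sigma|\bE)$ and functions $\xi_i\ge-1$ with $\hat\cD_i\ge(1+\xi_i)\cD_i$ as measures. Moreover, each $\xi_i$ is the sum of $O(\Lambda)$ pieces for item $i$ and a remainder of $L^1(\cD_i)$-norm $O(T^{-2})$.
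\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Run $\sigma$ under $\bD$. Let $y_i=\xi_i(X_i)$ if $i$ is probed, and $y_i=0$ otherwise. The transcript distribution under $\hat\bD$ is at least $\prod_i(1+y_i)$ times that under $\bD$. As costs lie in $[0,1]$,
\[
\rho\le f(\sigma|\bD)-f(\sigma|\hat\bD)\le\E\Big(1-\prod_i(1+y_i)\Big)_+ .
\]
Define the norm $\|y\|=|\sum_iy_i|+2(\sum_iy_i^2)^{1/2}$, and note that $\|y\|\le3\sum_i|y_i|$. We claim that $1-\prod_i(1+y_i)\le\min\{1,\|y\|\}$. This is clear if $\sum_iy_i^2\ge1/4$. Otherwise $\ln(1+y_i)\ge y_i-y_i^2$ for all $i$, so $1-\prod_i(1+y_i)\le-\sum_iy_i+\sum_iy_i^2\le\|y\|$. Therefore
\[
\rho\le\E\min\{1,\|y\|\}.
\]
The function $\min\{1,\|\cdot\|\}$ is subadditive, so we may split $y$ into parts and bound each part separately.

\emph{Grouping the pieces.} The remainders, together with the pieces that have $\Delta<T^{-2}$, contribute $O(n\Lambda/T^2)=O(\Lambda/T)$. This is at most $\rho/2$ if $C_1$ is large. For every other piece, round $\mu$ up and $\Delta$ down to powers of two. The item remains wrong, and \eqref{eq:piece} still holds. Number the pieces of each item, and group all pieces by their number and by $(\mu,\Delta)$. There are $O(\Lambda^3)$ groups, each with at most one piece per item.

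\emph{One group.} Fix a group, let $\Gamma$ be its set of items, and put $h=\Delta^2/\mu$. Rank the probes of items of $\Gamma$ in the order they occur. For each power of two $\ell$ with $1\le\ell<1/h$, let $y'$ be the part of this group that comes from ranks $\ell,\dots,2\ell-1$. It is zero unless $K_\Gamma\ge\ell$. Condition on the history up to the moment when the $\ell$-th item of $\Gamma$ has been chosen but not yet observed. The vector $y'$ has at most $\ell$ nonzero entries, each evaluated at a fresh value. So \eqref{eq:piece} gives, conditionally,
\[
\E\sum_i|y_i'|=O(\ell\Delta),\qquad\E\sum_i(y'_i)^2=O(\ell h),\qquad\E\Big|\sum_iy_i'\Big|=O\big(\sqrt{\ell h}+\ell h\big).
\]
For the last bound we split the sum into a martingale with second moment $O(\ell h)$ and a drift of size $O(\ell h)$. Since $\ell h\le1$, the conditional expectation of $\|y'\|$ is $O(\min\{\ell\Delta,\sqrt{\ell h}\})=O(\ell\omega)$, where $\omega$ is the weight of $(\mu,\Delta,\ell)$. These ranks therefore contribute $O(\ell\omega\Pr[K_\Gamma\ge\ell])$.

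All ranks from $1/h$ onwards contribute at most $\Pr[K_\Gamma\ge1/h]$ in total. This has the same form, because $\ell\omega=1$ for $\ell=1/h$. Terms with $\ell>n$ vanish.

\emph{Extracting the witness.} We have bounded $\rho/2$ by $O(\Lambda^4)$ terms. So some group and some $\ell$ satisfy $\rho=O(\Lambda^4\,\omega\,\ell\Pr[K_\Gamma\ge\ell])$. For $i\in\Gamma$, let $\theta_i$ be the probability that $i$ is among the first $\ell$ probed items of $\Gamma$. Sort these numbers as $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$. Then
\[
\ell\Pr[K_\Gamma\ge\ell]\le\sum_{i\in\Gamma}\theta_i\le\sum_{m}m\,\theta_{(m)},
\]
where $m$ ranges over the $O(\Lambda)$ powers of two in $[1,|\Gamma|]$. Choose $m$ to maximize $m\theta_{(m)}$, let $\theta=\theta_{(m)}$, and let $I$ be the $m$ items with the largest $\theta_i$. This gives (b). For (a), at most $\min\{\ell,K_{I'}\}$ items of $I'$ are among the first $\ell$ probed items of $\Gamma$. Taking expectations, $v_\ell(\sigma,I')\ge\sum_{i\in I'}\theta_i\ge\theta|I'|$.
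\end{proof}

\subsection{Tests that Tolerate Dependence}
A \emph{test} consists of a nonempty set $I\subseteq[n]$, integers $\ell\in[n]$ and $b\in[4n]$, and, for each $i\in I$, a set $B_i\in\cB$ and a multiple $p_i\in[0,1]$ of $T^{-3}$. It scans a transcript while keeping a running sum. At each probe of an item $i\in I$, it adds $\one[X_i\in B_i]-p_i$. It halts when the transcript ends, when $\ell$ terms have been added, or as soon as the sum has absolute value at least $b$. If $S$ is the final sum, the \emph{score} is $\phi=S/(2b)\in[-1,1]$.

A \emph{batch} consists of $N\le T$ independent transcripts of one policy under $\bJ$. Let $\kappa=C_2|I|k\Lambda/N$. The test \emph{fires} on the batch if
\[
\hE\phi>2\eps+\sqrt{\kappa\,\hE\phi^2}+\kappa .
\]
The batch \emph{refutes} a model $\bE$ if some firing test has $\cE_i(B_i)\le p_i$ for all $i\in I$.

Call a batch \emph{accurate} if, for every test, both $\phi$ and $\phi^2$ satisfy \eqref{eq:conc}. On $2N$ given transcripts, a score is determined by $I$, $\ell$, $b$, the numbers $p_i$, and the traces of the sets $B_i$. So the tests with $|I|=m$ have $T^{O(mk)}$ distinct restrictions. We apply Theorem~\ref{thm:MP} with $\delta=T^{-3}$ for each $m\le n$. For a suitable $C_2$, a batch is then accurate with probability at least $1-T^{-2}$.

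\begin{lemma}\label{lem:test}
Consider an accurate batch of $N$ transcripts of a policy $\sigma$, and let $C_3=6000C_2$.
\begin{enumerate}
\item[(a)] The batch does not refute $\bD$.
\item[(b)] Let $(\mu,\Delta,\ell)$ be a scale with weight $\omega$. Let $I$ be a set of items that are $(\mu,\Delta)$-wrong in a model $\bE$, and let $v=v_\ell(\sigma,I)$. The batch refutes $\bE$ if
\[
v\omega>720\eps\qquad\text{and}\qquad N\ge\frac{C_3|I|k\Lambda}{v\ell\omega^2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that a test has $\cD_i(B_i)\le p_i$ for all $i\in I$. Its running sum is a supermartingale under $\bD$, so $\E_\bD\phi\le0$. By \eqref{eq:tv} we get $\E_\bJ\phi\le2\eps$, and by \eqref{eq:conc} the test does not fire.

(b) For $i\in I$, let $B_i$ show that $i$ is wrong. Choose a multiple $p_i$ of $T^{-3}$ with $\Delta/2\le\cD_i(B_i)-p_i\le\Delta$. Then $\cE_i(B_i)\le p_i$. Let $b=\lceil4\sqrt{\ell\mu}\rceil$. It suffices to show that this test fires.

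We first estimate its moments under $\bD$. Let $\nu\le\min\{\ell,K_I\}$ be the number of terms added. Write $S=M+A$, where $M$ is the sum of the centered terms $\one[X_i\in B_i]-\cD_i(B_i)$. Then
\[
\E M=0,\qquad\E M^2\le\mu v,\qquad\nu\Delta/2\le A\le\nu\Delta\le\ell\Delta\le\sqrt{\ell\mu}.
\]
If $|S|\ge b$ then $|M|\ge3\sqrt{\ell\mu}$, which has probability at most $v/(9\ell)$ by Chebyshev's inequality. Otherwise $\nu=\min\{\ell,K_I\}$. Hence $\E\nu\ge v-v/9\ge v/2$, and so $\E S\ge\Delta v/4$. Also $\E S^2\le2\mu v+2\Delta^2\ell v\le4\mu v$. Writing $x=\Delta v/b$, we have
\begin{equation}\label{eq:moments}
\E_\bD\phi\ge x/8,\qquad\E_\bD\phi^2\le\mu v/b^2,\qquad x\ge v\omega/5 .
\end{equation}

Now suppose that the test does not fire. Applying \eqref{eq:conc} to $\phi^2$ and using $\phi^4\le\phi^2$ gives
\[
\hE\phi^2\le2\,\E_\bJ\phi^2+3\kappa\le2\,\E_\bD\phi^2+2\eps+3\kappa .
\]
Combining this with \eqref{eq:tv}, with \eqref{eq:conc} for $\phi$, and with the firing rule,
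\[
\E_\bD\phi\le4\eps+2\sqrt{\kappa\,\hE\phi^2}+2\kappa\le6\eps+3\sqrt{\kappa\,\E_\bD\phi^2}+7\kappa .
\]
The bound on $N$ and \eqref{eq:omega} give $\kappa\le v\Delta^2/(6000\mu)\le v\omega/6000$. By \eqref{eq:moments} and $v\omega>720\eps$, each of the three terms on the right is less than $x/24$. This contradicts $\E_\bD\phi\ge x/8$.
\end{proof}

\subsection{Bounding Regret using Witnesses}
Set $\gamma=1440\,C_1\Lambda^5(\sqrt n\,\eps+1/T)$. Algorithm~\ref{alg:main} proceeds in epochs and is cut off after $T$ periods. If all models are ever refuted, it plays arbitrarily.

\begin{algorithm}[h]
\caption{Semi-Bandit Learning under Near-Independence}\label{alg:main}
\begin{algorithmic}[1]
\For{epoch $e=1,2,\dots$}
\State choose an unrefuted model $\bE^e$ whose value $\OPT(\bE^e)$ is within $1/T$ of the infimum over unrefuted models, and let $\sigma_e$ be its optimal policy.
\State play $\sigma_e$ until, after $N$ periods, its average cost exceeds $\OPT(\bE^e)+\gamma+\eps+4\sqrt{\Lambda/N}$. \label{step:check}
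\State draw $G_e\in[T]$ with $\Pr[G_e\ge g]=1/g$ for all $g\in[T]$.
\State play $\sigma_e$ for $G_eN$ more periods, and discard all models refuted by this batch.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $N_e$ be the number of periods that epoch $e$ spends in Step~\ref{step:check}, and let $\rho_e=f(\sigma_e|\bD)-\OPT(\bE^e)$. A \emph{bad event} occurs if a completed batch is inaccurate, or if an average of $N$ costs in Step~\ref{step:check} differs from $f(\sigma_e|\bJ)$ by more than $2\sqrt{\Lambda/N}$. The policy and length of a batch are fixed before it is sampled, and there are at most $T$ epochs. By Hoeffding's inequality and a union bound, the probability of any bad event is $O(1/T)$.

As long as no bad event has occurred, $\bD$ is unrefuted by Lemma~\ref{lem:test}(a). Then \eqref{eq:tv} and the choice of $\bE^e$ give
\begin{equation}\label{eq:optimism}
f(\sigma_e|\bJ)-\OPT(\bJ)\le\rho_e+2\eps+1/T .
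\end{equation}
Since Step~\ref{step:check} did not stop after $N_e-1$ periods, we also have
\begin{equation}\label{eq:rho-upper}
\rho_e\le\gamma+2\eps+9\sqrt{\Lambda/N_e},
\end{equation}
which is trivial when $N_e=1$.

\paragraph{Bounding the number of epochs.}
Call epoch $e$ \emph{regular} if it draws $G_e$ and no bad event occurs before this draw. For a regular epoch, the stopping rule implies
\begin{equation}\label{eq:rho-lower}
\rho_e>\gamma\qquad\text{and}\qquad N_e\ge\Lambda/\rho_e^2 .
\end{equation}

\begin{lemma}\label{lem:epochs}
The expected number of regular epochs is $O(nk\Lambda^{13})$.
\end{lemma}
\begin{proof}
By \eqref{eq:rho-lower} and Lemma~\ref{lem:stability}, each regular epoch $e$ has a witness $I_e$, which we fix before $G_e$ is drawn. Let $g(m)=\min\{T,\lceil C_1^2C_3\,mk\Lambda^{10}\rceil\}$. Call a regular epoch \emph{long} if $G_e\ge g(|I_e|)$.

Let $e<e'$ be long epochs whose witnesses have the same type $(\mu,\Delta,m)$. We claim that $I'=I_e\cap I_{e'}$ has fewer than $m/(2\sqrt n)$ items. Suppose not. Let $\ell,\omega,\theta$ be the parameters of the witness $I_e$, and let $v=v_\ell(\sigma_e,I')\ge\theta|I'|$. Then
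\[
v\omega\ge\frac{m\theta\omega}{2\sqrt n}\ge\frac{\rho_e}{2C_1\Lambda^5\sqrt n}>720\eps .
\]
Epoch $e$ is not the last one. So its batch was completed and $G_e<T$, which implies $G_e\ge C_1^2C_3\,mk\Lambda^{10}$. The batch is accurate because $e'$ is regular. Using $\ell\ge v_\ell(\sigma_e,I_e)\ge m\theta$ and \eqref{eq:rho-lower},
\[
\frac{C_3|I'|k\Lambda}{v\ell\omega^2}\le\frac{C_3k\Lambda}{m\theta^2\omega^2}\le\frac{C_1^2C_3\,mk\Lambda^{11}}{\rho_e^2}\le G_eN_e .
\]
All items of $I'$ are $(\mu,\Delta)$-wrong in $\bE^{e'}$. By Lemma~\ref{lem:test}(b), the batch of epoch $e$ refutes $\bE^{e'}$. This contradicts the choice of $\bE^{e'}$ and proves the claim.

By Lemma~\ref{lem:johnson}, there are at most $2n/m$ long epochs of type $(\mu,\Delta,m)$. There are $O(\Lambda^3)$ types, so on every execution
\[
\sum_{e\text{ regular}}g(|I_e|)\cdot\one[e\text{ is long}]=O(nk\Lambda^{13}).
\]
Given the history before $G_e$ is drawn, a regular epoch is long with probability $1/g(|I_e|)$. So the expectation of the left side equals the expected number of regular epochs.
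\end{proof}

\paragraph{Summing over epochs.}
Let $W=1+\sum_{e\text{ regular}}(1+G_e)$. Each $G_e$ is independent of the preceding history and has mean at most $1+\Lambda$. So Lemma~\ref{lem:epochs} gives $\E W=O(nk\Lambda^{14})$.

Suppose that no bad event occurs. Then every epoch is regular, except possibly a last epoch that is cut off before its draw, for which we put $G_e=0$. Epoch $e$ lasts $T_e\le(1+G_e)N_e$ periods. By Cauchy--Schwarz,
\[
\sum_e\frac{T_e}{\sqrt{N_e}}\le\sum_e\sqrt{T_e(1+G_e)}\le\sqrt{TW}.
\]
By \eqref{eq:optimism} and \eqref{eq:rho-upper}, the total regret on this event is at most $(\gamma+4\eps)T+1+9\sqrt{\Lambda TW}$. Bad events add $O(1)$ in expectation. Jensen's inequality now gives
\[
R(T)=O\left(\sqrt{nkT}\,\log^{15/2}T+\sqrt n\,\eps T\log^5T\right),
\]
which proves Theorem~\ref{thm:upper}. \qed

\appendix

\section{Proof of the Decomposition (Lemma~\ref{lem:pieces})}\label{app:pieces}
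We fix an item and drop its index.

\subsection{Discrete Distributions}
Take $\hat\bD=\bE$, and let $\xi(x)=\min\{1,\cE(x)/\cD(x)-1\}$ on the support of $\cD$. Then $|\xi|\le1$ and $\cE\ge(1+\xi)\cD$.

For each sign and each power of two $\delta\in[T^{-2},1]$, let $A$ be the set of support points with $\delta/2<\pm\xi\le\delta$. If $A$ is nonempty, put $\mu=\cD(A)$ and $\Delta=\mu\delta/2$. Then $|\cD(A)-\cE(A)|\ge\Delta$, so either $A$ or its complement shows that the item is $(\mu,\Delta)$-wrong. The function $g=\xi\one_A-\E[\xi\one_A]$ has mean zero, $\E|g|\le4\Delta$ and $\E g^2\le4\Delta^2/\mu$. So it is a piece.

After subtracting these $O(\Lambda)$ pieces from $\xi$, we are left with the constant $\E\xi$ and a remainder bounded by $2T^{-2}$. Let $A'=\{x:\cE(x)>2\cD(x)\}$, which has at most $k$ points. Then $-\E\xi=\cE(A')-2\cD(A')$. If $A'$ is empty, this constant is zero. Otherwise put $\mu=\Delta=\cE(A')-\cD(A')\ge\cD(A')$. The complement of $A'$ shows that the item is $(\mu,\Delta)$-wrong. Since $|\E\xi|\le\Delta=\Delta^2/\mu\le1$, the constant function $\E\xi$ is a piece. \qed

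\subsection{Strongly Monotone Problems}
Let $F$ and $F_\cE$ be the CDFs of $\cD$ and $\cE$. Put $\eta(x)=F(x)-F_\cE(x)$ and $\tau(x)=\min\{F(x),1-F(x)\}$, and define
\[
u_0=\max\big\{T^{-2},\ \sup\{\eta(x):\eta(x)\ge\tau(x)/8\}\big\}.
\]
Call $a\in\{\frac12,\frac14,\dots\}$ \emph{active} if some $x$ has $\eta(x)>u_0$ and $a/2<\tau(x)\le a$. Let $\eta_a$ be the supremum of $\eta(x)$ over such $x$. By the definition of $u_0$ we have $u_0<\eta_a\le a/8$. In particular, only $O(\Lambda)$ values of $a$ are active.

Represent a sample from $\cD$ as $F^{-1}(U)$, where $U$ is uniform on $[0,1]$. Define the following functions of $U$:
\[
g_0=-\one_{[0,u_0]},\qquad g_a=\frac{4\eta_a}a\left(\one_{[1-a/2,\,1-a/4)}-\one_{(a/4,\,a/2]}\right)\quad\text{for active }a .
\]
Their supports are disjoint and each is at least $-1$. So $w=1+g_0+\sum_ag_a$ is nonnegative, and its integral is $1-u_0$. Let $\hat\cD$ be the image of the measure $w(u)\,du$ under $F^{-1}$, together with mass $u_0$ at the point $1$.

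\emph{Dominance.} For $x<1$, the CDF of $\hat\cD$ at $x$ is
\[
(F(x)-u_0)_++\sum_a\int_0^{F(x)}g_a(u)\,du,
\]
and every integral here is nonpositive. If $\eta(x)\le u_0$, the first term is already at most $F_\cE(x)$. Otherwise $a/2<\tau(x)\le a$ for an active $a$, and the integral of this $g_a$ equals $-\eta_a\le-\eta(x)$. Again the total is at most $F_\cE(x)$. Thus $\bE\sd\hat\bD$, and strong monotonicity gives $f(\sigma|\hat\bD)\le f(\sigma|\bE)$.

\emph{Pieces.} For active $a$, the item is $(a,\eta_a/2)$-wrong. We have $\E g_a=0$, $\E|g_a|=2\eta_a$ and $\E g_a^2=8\eta_a^2/a$, so \eqref{eq:piece} holds. If $u_0=T^{-2}$, we take $g_0$ as the remainder. Otherwise some $x$ has $\eta(x)\ge u_0/2$ and $\tau(x)\le8u_0$, so the item is $(\min\{1,8u_0\},u_0/2)$-wrong. Then \eqref{eq:piece} holds for $g_0$, because $\E|g_0|=\E g_0^2=u_0$.

Finally, replace each of these functions by its conditional expectation given $F^{-1}(U)$, and let $\xi$ be their sum. This preserves means and does not increase $L^1$ or $L^2$ norms. Moreover $\xi\ge-1$, and $(1+\xi)\cD$ is the image of $w(u)\,du$, which is at most $\hat\cD$. \qed

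\section{Remaining Proofs}
\subsection{Proof of Lemma~\ref{lem:monotone}}\label{app:monotone}
Let $\bE\sd\bE'$ be product distributions. The cost of a spot check is nonincreasing in the item's value, so it suffices to consider a route $\sigma_r$ that is optimal for $\bE$. Let $w_u\le w_u'$ be the means of $\psi(Y_{u,r(u)})$ under $\bE$ and $\bE'$. Let $\bar w$ be the average of the $w_u$, and let $\eta\ge0$ be the average of the $w_u'-w_u$.

Passing from $\bE$ to $\bE'$ lowers the clock part of the cost by $4\eta$. For each fixed value of $Z$, the probability of a failure does not increase. So it suffices to show that the two distributions of $Z$ are within total variation distance $4\eta$. This is trivial if $\eta\ge1/4$, so assume $\eta<1/4$.

The route costs at least $-4\bar w$ under $\bE$. Comparing it with the spot check of a component gives $\bar w\ge-1/4$. Comparing it with the spot checks of its own clocks gives $8\max_uw_u\le1+4\bar w\le1+4\max_uw_u$, so $w_u\le1/4$ for all $u$. By Markov's inequality, at most $q/4$ indices have $1/4-w_u>2$, and at most $q/4$ have $w_u'-w_u>1$. Hence at least $q/2$ clocks on the route have $w_u,w_u'\in[-2,2]$.

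Let $Y$ be such a clock, under either distribution. Since $3\le|\psi|\le6$, each sign of $\psi(Y)$ has probability at least $1/9$. So $Y$ differs from an independent copy $\tilde Y$ with probability at least $16/81$. Let $\zeta\ne1$ be an $L$-th root of unity. As $L$ is prime and $1-\cos(2\pi/L)\ge8/L^2$,
\[
|\E\zeta^Y|^2=\E\operatorname{Re}\zeta^{Y-\tilde Y}\le1-\frac{16}{81}\cdot\frac8{L^2}\le e^{-1/L^2}.
\]
Next, $\psi$ increases by at least $1/L$ at each step. By the monotone coupling, the two distributions of clock $u$ are within total variation distance $L(w_u'-w_u)$. Changing the clocks one at a time, we get
\[
\big|\E_{\bE}\,\zeta^Z-\E_{\bE'}\,\zeta^Z\big|\le\sum_u2L(w_u'-w_u)\,e^{-(q/2-1)/(2L^2)}=2qL\eta\,e^{-(q-2)/(4L^2)} .
\]
By Fourier inversion on $\Z_L$, the two distributions of $Z$ are within total variation distance $qL^2e^{-(q-2)/(4L^2)}\eta$. For $q\ge16L^3$ and $L\ge5$, this is at most $16L^5e^{1-4L}\eta\le\eta$. \qed

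\subsection{The Two Baselines}\label{app:baselines}
\paragraph{Full feedback.}
Assume $nk\le T$. The product distributions on known domains of size $k$ have a $(1/T)$-net in total variation of size $T^{O(nk)}$. Given $t$ samples, the minimum distance estimator over this net \cite[Chapters 6--7]{DL} returns $\bE$ with
\[
\E\,\TV(\bE,\bJ)\le3(\eps+1/T)+O\big(\sqrt{nk\log T/t}\big).
\]
The optimal policy for $\bE$ loses at most $2\,\TV(\bE,\bJ)$ under $\bJ$. Summing over $t$ gives regret $O(\sqrt{nkT\log T}+\eps T)$.

\paragraph{Estimating marginals separately.}
Let $n\ge16$ and $\eps\le1/n$. Suppose that all items equal $0$ with probability $\eps$, and all equal $1$ otherwise. This input is $\eps$-independent. There are two policies, and both probe every item. The first pays $1$ if it sees a $0$ and nothing otherwise. The second always pays $n\eps/8$. The problem is strongly monotone, and the first policy has true cost $\eps$.

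After initialization and $O(\eps^{-1}\log T)$ further periods, with high probability the shifted empirical distributions of \cite{ZN} put mass at least $\eps/2$ on $0$ for every item, and continue to do so. The first policy then appears to cost at least $1-(1-\eps/2)^n\ge n\eps/4$. So the algorithm plays the second policy and loses at least $n\eps/16$ in each remaining period.

\end{document}
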